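\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb,geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Bessel and Dunkl processes with drift and non-Gaussian increments]{Central limit theorems for Bessel and Dunkl processes with drift and non-Gaussian increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Voit recently proved central limit theorems for the Dunkl and Bessel analogues of Brownian motion with regular drift. We extend them to the analogues of random walks and L\'evy processes, that is, to exponential tilts of Markov processes which are diagonalized by Dunkl kernels or Bessel functions with Weyl group invariant eigenvalues. The root system and the multiplicity $k\ge0$ are arbitrary, and the drift may be singular.

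For a fixed starting point, centerings fixed by the stabilizer of the drift, and scalar normings tending to infinity, such a process has a limit law if and only if an associated Euclidean process has one. In particular, the central limit theorem with norming $\sqrt t$ holds exactly when the second moment is finite, and it then holds in functional form. For regular drift we also obtain a coupling with logarithmic error and, under a third moment condition with nondegenerate covariance, a Berry--Esseen bound of order $t^{-1/2}$ for convex sets.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with central limit theorems (CLTs) for Markov processes with drift which are associated with root systems. For the Dunkl and Bessel processes with regular drift introduced in \cite{V1}, which play the role of Brownian motions with drift, such CLTs were derived by Voit \cite{V2} from the explicit transition densities. We show that the increments need not be Gaussian: a finite second moment is necessary and sufficient, and the other classical limit laws carry over as well. Densities are not available in this generality. They are replaced by an inequality for Dunkl kernels which is uniform in the space variable.

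We begin with some notation; see \cite{RV4} for the background. Let $R\subset\R^N$ be a nonempty reduced root system with reflections $\sigma_\alpha$, reflection group $W$, positive subsystem $R_+$ and closed Weyl chamber $C$. The point of the orbit $Wx$ in $C$ is denoted by $x^+$. Let $k:R\to[0,\infty[$ be $W$-invariant and $\gamma:=\sum_{\alpha\in R_+}k(\alpha)$. The Dunkl operators are
$$T_\xi f(x)=\partial_\xi f(x)+\sum_{\alpha\in R_+}k(\alpha)\ip\alpha\xi\frac{f(x)-f(\sigma_\alpha x)}{\ip\alpha x},$$
and the Dunkl kernel $E_k(\cdot,z)$ is the unique analytic solution of $T_\xi f=\ip\xi z f$ ($\xi\in\R^N$) with $f(0)=1$. It is entire and symmetric in its two arguments, with $E_k(sx,z)=E_k(x,sz)$ for $s\in\mathbb C$ and $E_k(gx,gz)=E_k(x,z)$ for $g\in W$. By R\"osler \cite{R1}, for each $x\in\R^N$ there is a probability measure $\mu_x$ on the convex hull of $Wx$ with
\begin{equation}\label{positivity}
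E_k(x,z)=\int e^{\ip uz}\,\mu_x(du)\qquad(z\in\mathbb C^N).
\end{equation}
The Bessel function is $J_k(x,z):=|W|^{-1}\sum_{g\in W}E_k(gx,z)$. We treat two cases at once and put
$$(\X,K):=(\R^N,E_k)\ \text{ in the Dunkl case},\qquad (\X,K):=(C,J_k)\ \text{ in the Bessel case}.$$
The time set $\T$ is $\mathbb N_0$ or $[0,\infty[$, and $[r]$ is the largest element of $\T$ not exceeding $r$.

\begin{definition}\label{def-process}
A semigroup $(P_t)_{t\in\T}$ of Markov kernels on $\X$ is called \emph{$k$-invariant} if
\begin{equation}\label{invariance}
\int K(y,i\xi)\,P_t(x,dy)=K(x,i\xi)\int e^{i\ip u\xi}\,\nu_t(du)\qquad(x\in\X,\ \xi\in\R^N)
\end{equation}
for a convolution semigroup $(\nu_t)_{t\in\T}$ of $W$-invariant probability measures on $\R^N$, weakly continuous if $\T=[0,\infty[$. Let $\lambda\in C$ with $M(\lambda):=\int e^{\ip u\lambda}\nu_1(du)<\infty$. A Markov process $(X_t)_{t\in\T}$ with the transition kernels
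\begin{equation}\label{tilt}
P_t^\lambda(x,dy):=\frac{K(y,\lambda)}{M(\lambda)^t\,K(x,\lambda)}\,P_t(x,dy),
\end{equation}
and with RCLL paths if $\T=[0,\infty[$, is called a \emph{$k$-invariant process with drift $\lambda$}. Its \emph{Euclidean counterpart} is the random walk or L\'evy process $(S_t)_{t\in\T}$ on $\R^N$ for which $S_t$ has the law $\nu_t^\lambda(du):=M(\lambda)^{-t}e^{\ip u\lambda}\nu_t(du)$.
\end{definition}

We write $\PP_x,\EE_x$ for a start in $x$. Condition \eqref{invariance} is the substitute for independent stationary increments due to R\"osler and Voit \cite{RV1}. The $W$-invariance of $\nu_t$ is automatic in the Bessel case; in the Dunkl case it is a symmetry assumption which we add. For hypergroups, the tilt \eqref{tilt} is studied in \cite{RV2,RV3}. For all $R,k,\lambda$, every law on $[0,\infty[$ occurs as the law of $\|X_1\|$ under $\PP_0$ for some $k$-invariant process with drift $\lambda$; see Example \ref{example}. Whenever $J_k$ has a positive product formula, as for flat symmetric spaces and for the families of type $B$ in \cite{R3}, every law on $C$ occurs as $P_1(0,\cdot)$ in the Bessel case.

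The Dunkl and Bessel processes with drift of \cite{V1,V2} are the case $\nu_t=N(0,tI_N)$, where $S$ is a Brownian motion with drift $\lambda$. For these processes and regular $\lambda$, i.e., $\lambda\notin\partial C$, Theorems 1.3 and 1.7 of \cite{V2} state that $(X_t-t\lambda)/\sqrt t\to N(0,I_N)$ for a fixed start. Theorem 1.5 there treats Dunkl processes started at $tx$, for $x$ in the interior of $C$ and close enough to $\lambda$.

Our limits are governed by the root system $R^0:=R\cap\lambda^\perp$, with positive roots $R^0_+:=R^0\cap R_+$ and multiplicity $k|_{R^0}$. We denote the objects attached to it by $W^0,C^0,E^0,J^0,\X^0,K^0$. Let $F:=(R^0)^\perp$ be the space of vectors fixed by $W^0$, and $\pi$ the orthogonal projection onto $F$. For regular $\lambda$ we simply have $F=\X^0=\R^N$ and $K^0(x,z)=e^{\ip xz}$. Let $(Z_s)_{s\ge0}$ be the Dunkl, respectively Bessel, process without drift for $R^0$ with start in $0$. For regular $\lambda$ this is a standard Brownian motion.

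\begin{theorem}\label{clt}
For a $k$-invariant process $X$ with any drift $\lambda\in C$ and any fixed starting point $x\in\X$, the following statements are equivalent:
\begin{enumerate}
\item[\rm(1)] $\EE_0\|X_1\|^2<\infty$.
\item[\rm(2)] There are $a_t\in F$ such that $(X_t-a_t)/\sqrt t$ converges in distribution as $t\to\infty$.
\end{enumerate}
If they hold, then $S_1$ has a mean $v\in F$ and a covariance matrix $\Sigma$, and
$$\Bigl(\frac{X_{[st]}-stv}{\sqrt t}\Bigr)_{s\ge0}\longrightarrow(\Sigma^{1/2}Z_s)_{s\ge0}\qquad(t\to\infty)$$
in distribution in the Skorokhod topology. In particular, the limit law of $(X_t-tv)/\sqrt t$ is $N(0,\Sigma)$ for regular $\lambda$. For arbitrary $\lambda$ and invertible $\Sigma$, it has a density on $\X^0$ proportional to
$$e^{-\ip{\Sigma^{-1}y}{y}/2}\prod_{\alpha\in R_+^0}|\ip\alpha y|^{2k(\alpha)}.$$
\end{theorem}

This is a consequence of the next theorem, which needs no moments and admits triangular arrays and moving starting points.

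\begin{theorem}\label{transfer}
Let $X^n$ $(n\in\mathbb N)$ be $k$-invariant processes on $\X$ with time set $\T$, common drift $\lambda\in C$, Euclidean counterparts $S^n$ and starting points $x_n$. Let $t_n\in\T$, $v_n\in F$ and $b_n\to\infty$, and assume that
\begin{equation}\label{start}
\sup_n\dist(x_n,C)<\infty\qquad\text{and}\qquad(x_n-\pi x_n)/b_n\to y_0\in\R^N .
\end{equation}
Put $Y_s^n:=(X^n_{[st_n]}-\pi x_n-[st_n]v_n)/b_n$ for $s\ge0$.
\begin{enumerate}
\item[\rm(1)] $Y_1^n$ converges in distribution if and only if $(S^n_{t_n}-t_nv_n)/b_n$ does.
\item[\rm(2)] Suppose that this is the case and that $t_n\to\infty$. Let $e^{-\Psi}$ be the characteristic function of the Euclidean limit, which is infinitely divisible. Then there is a unique Feller semigroup $(Q_s)_{s\ge0}$ on $\X^0$ with
\begin{equation}\label{limit-semigroup}
\int K^0(z,i\xi)\,Q_s(y,dz)=K^0(y,i\xi)\,e^{-s\Psi(\xi)},
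\end{equation}
and $Y^n$ converges in distribution in the Skorokhod topology to the associated Feller process with start in $y_0$.
\end{enumerate}
\end{theorem}

Thus the classical theory of domains of attraction applies to $X$, and stable limits do occur; see Example \ref{example}. Since products of $k$-invariant kernels are $k$-invariant, part (1) with $t_n=1$ also covers steps which are not identically distributed. For regular $\lambda$, the second condition in \eqref{start} holds with $y_0=0$, so all sequences $x_n\in C$ are admitted. Hence the three CLTs of \cite{V2} are special cases. The first condition in \eqref{start} cannot simply be omitted, by \cite[Example 2.5]{V2}.

For regular drift, $X$ and $S$ can be compared quantitatively.

\begin{theorem}\label{rates}
Let $X$ be a $k$-invariant process with regular drift $\lambda\in C$ and start in $x\in\X$, where $\dist(x,C)\le L$.
\begin{enumerate}
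\item[\rm(1)] $(X_n)_{n\in\mathbb N_0}$ and $(S_n)_{n\in\mathbb N_0}$ can be realized on one probability space such that
$$\sup_n\EE\|X_n-x-S_n\|\le c\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\|X_n-x-S_n\|}{\log n}\le c\quad\text{a.s.},$$
where $c$ depends only on $R,k,\lambda,L$.
\item[\rm(2)] If $\EE_0\|X_1\|^3<\infty$ and $\Sigma$ is invertible, then for all convex Borel sets $A\subset\R^N$ and all $t\ge1$ in $\T$,
$$\Bigl|\PP_x\Bigl(\frac{X_t-x-tv}{\sqrt t}\in A\Bigr)-N(0,\Sigma)(A)\Bigr|\le\frac{c'}{\sqrt t},$$
where $c'$ depends only on $R,k,\lambda,L$ and the law of $S_1$.
\end{enumerate}
\end{theorem}

Part (1) has no moment condition. It transfers almost sure results, such as the law of the iterated logarithm, from $S_n$ to $X_n$. Part (2) gives the classical Berry--Esseen order. We do not prove such a bound for singular drift.

Besides \cite{V2}, the closest earlier results known to us are the following. For $N=1$, the Bessel case is a random walk on a Sturm--Liouville hypergroup. There the CLT goes back to Kingman \cite{Ki} for $\lambda=0$, while $\lambda>0$ belongs to the setting of Zeuner \cite{Z}; see \cite[Chapter 7]{BH} for related limit theorems. For flat symmetric spaces, $X_n$ is the radial part of a sum of i.i.d.\ vectors, as in \cite{RV2}, and the CLT is accessible by eigenvalue perturbation as in \cite{An}. For $\lambda=0$, Theorem \ref{transfer}(1) reduces to the continuity theorem of \cite{RV1}. For Gaussian increments one also has the time inversion of Gallardo and Yor \cite{GY}. These tools do not cover general $R$, $k$, $\lambda$ and general increments together.

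Our proofs rest on the following inequality. It compares the Dunkl kernel near $\lambda$ with the kernel of $R^0$.

\begin{proposition}\label{kernel}
For all $\lambda\in C$ and $x,\xi\in\R^N$,
$$\frac1{|W|}\sum_{g\in W}\bigl|E_k(gx,\lambda+i\xi)-E_k(gx,\lambda)\,E^0(gx,i\xi)\bigr|\le 2J_k(x,\lambda)\sum_{\alpha\in R_+\setminus R^0}k(\alpha)\frac{|\ip\alpha\xi|}{\ip\alpha\lambda}.$$
\end{proposition}

It is derived from the first order system for $(E_k(gx,\cdot))_{g\in W}$ used by de Jeu \cite{dJ} and by R\"osler and de Jeu \cite{RdJ}. Langen \cite{L} recently obtained uniform upper bounds for $E_k$ from parabolic versions of this system, and its interpretation through a Markov chain on $W$ is exploited in \cite{Y} and in work cited there.

All proofs are given in Section 2, which ends with an example.

\section{Proofs of the main results}

We fix $\lambda\in C$. Unless stated otherwise, $c$ denotes constants which depend only on $R,k,\lambda$. By \eqref{positivity} and the symmetry of $E_k$, we have for $y,y',z,\xi\in\R^N$
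\begin{equation}\label{elementary}
\begin{gathered}
|E_k(y,z+i\xi)|\le E_k(y,z)\le e^{\|z\|\,\|y-y'\|}E_k(y',z),\\
|E_k(y,i\xi)-E_k(y',i\xi)|\le\|\xi\|\,\|y-y'\|.
\end{gathered}
\end{equation}
The same holds for $J_k$, $E^0$ and $J^0$. As $W^0$ fixes $\lambda$, the function $E_k(\cdot,\lambda)$ is $W^0$-invariant. For $z,\eta\in\mathbb C^N$ put $f_g(s):=E_k(gx,z+s\eta)$. The eigenvalue equation in the second argument and $E_k(gx,\sigma_\alpha\,\cdot)=E_k(\sigma_\alpha gx,\cdot)$ give
\begin{equation}\label{system}
f_g'=\ip{gx}\eta f_g+\sum_{\alpha\in R_+}k(\alpha)\frac{\ip\alpha\eta}{\ip\alpha{z+s\eta}}\,(f_{\sigma_\alpha g}-f_g)\qquad(g\in W)
\end{equation}
wherever the denominators do not vanish.

\begin{proof}[Proof of Proposition \ref{kernel}]
By continuity we may assume $\ip\alpha\xi\ne0$ for all $\alpha\in R$. Let $\kappa$ be the sum over $R_+\setminus R^0$ in the claim. For $s\in[0,1]$ put
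$$f_g(s):=E_k(gx,\lambda+is\xi),\qquad h_g(s):=E_k(gx,\lambda)E^0(gx,is\xi),$$
and for $s>0$ define an operator on $\mathbb C^W$ by
$$(B(s)u)_g:=i\ip{gx}\xi u_g+\frac1s\sum_{\alpha\in R_+^0}k(\alpha)(u_{\sigma_\alpha g}-u_g).$$
By \eqref{system} we have $f'=Bf+r$ with
$$r_g=\sum_{\alpha\in R_+\setminus R^0}k(\alpha)\frac{i\ip\alpha\xi}{\ip\alpha\lambda+is\ip\alpha\xi}\,(f_{\sigma_\alpha g}-f_g).$$
By \eqref{elementary}, $\|r(s)\|_1\le2\kappa\|f(s)\|_1\le2\kappa|W|J_k(x,\lambda)$. Equation \eqref{system} for $R^0$, together with the $W^0$-invariance of $E_k(\cdot,\lambda)$, gives $h'=Bh$.

Let $\gamma^0:=\sum_{\alpha\in R^0_+}k(\alpha)$. For fixed $s>0$ and $\varepsilon\downarrow0$, the absolute values of the entries in the column $g$ of $I+\varepsilon B(s)$ add up to
$$\bigl|1-\varepsilon\gamma^0/s+i\varepsilon\ip{gx}\xi\bigr|+\varepsilon\gamma^0/s=1+O(\varepsilon^2).$$
Hence the upper right derivative of $\|f-h\|_1$ on $]0,1[$ is at most $\|r\|_1$. This function is continuous on $[0,1]$ and vanishes at $0$. Therefore $\|f(1)-h(1)\|_1\le2\kappa|W|J_k(x,\lambda)$.
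\end{proof}

To use the proposition, we have to compare the values of $E_k(\cdot,\lambda)$ along an orbit. Put
$$\delta:=\min\{\ip\alpha\lambda/\|\alpha\|:\ \alpha\in R_+\setminus R^0\}>0,$$
with $\delta:=1$ if $R^0=R$.

\begin{lemma}\label{geometry}
For $y\in\R^N$, $\ \delta\dist(y,W^0y^+)\le\ip{y^+-y}\lambda$. If $\lambda$ is regular, then $\delta\|y^+-u\|\le\ip{y^+-u}\lambda$ for all $u$ in the convex hull of $Wy$.
\end{lemma}

\begin{proof}
Start with $y_0=y$. If $y_j\notin C$, choose $\alpha\in R_+$ with $\ip\alpha{y_j}<0$ and put $y_{j+1}:=\sigma_\alpha y_j$. Then $y_{j+1}-y_j$ is a positive multiple of $\alpha$. The scalar product with a fixed interior point of $C$ increases strictly, so the sequence ends at $y^+$. Moreover
$$\delta\dist(y_j,W^0y_{j+1})\le\ip{y_{j+1}-y_j}\lambda .$$
Indeed, both sides vanish if $\alpha\in R^0$, and otherwise the right side is at least $\delta\|y_{j+1}-y_j\|$. Since $(y,y')\mapsto\dist(y,W^0y')$ is a pseudometric, summation gives the first claim. For regular $\lambda$ this is the second claim for $u\in Wy$, and convexity does the rest.
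\end{proof}

\begin{lemma}\label{orbit}
\begin{enumerate}
\item[\rm(1)] $J_k(x,s\lambda)\le c\,E_k(x,s\lambda)$ for all $x\in C$ and $s\ge0$.
\item[\rm(2)] $\dist(y,W^0y^+)\,E_k(y,\lambda)\le c\,J_k(y,\lambda)$ for all $y\in\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\lambda\ne0$. Let $x\in C$, $f_g(s):=E_k(gx,s\lambda)$ and $d_g:=\ip{x-gx}\lambda\ge0$. By \eqref{system}, extended by continuity to singular $\lambda$,
\begin{equation}\label{radial}
f_g'=\ip{gx}\lambda f_g+\frac1s\sum_{\alpha\in R_+}k(\alpha)(f_{\sigma_\alpha g}-f_g)\qquad(s>0).
\end{equation}
Put $p_g:=f_g/\sum_hf_h$ and $\bar d:=\sum_gp_gd_g$, and write $1$ for the identity of $W$. The reflection terms cancel when \eqref{radial} is summed over $g$. Hence
\begin{equation}\label{p1}
(\log p_1)'\ge\bar d-\gamma/s.
\end{equation}
Let $\theta:=\|\lambda\|/\delta$. By \eqref{elementary}, the $W^0$-invariance of $E_k(\cdot,s\lambda)$ and Lemma \ref{geometry}, we have $p_g\le e^{\theta sd_g}p_1$. Therefore
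$$-\log|W|\le\sum_gp_g\log p_g\le\log p_1+\theta s\bar d.$$
Put $c_1:=|W|e^{\theta\gamma}$. Wherever $p_1<1/c_1$, this inequality forces $s\bar d>\gamma$, and then $p_1'>0$ by \eqref{p1}. As $p_1(0)=1/|W|\ge1/c_1$, it follows that $p_1\ge1/c_1$ on $[0,\infty[$. This is (1).

For (2), let $y=gx$. By Lemma \ref{geometry} we may assume $d_g>0$. All quotients $f_h/f_1$ are at most $c_1$. So \eqref{radial} shows that $q:=f_g/f_1$ satisfies, for $s\in[1/2,1]$,
$$q'=-d_gq+\frac1s\sum_{\alpha\in R_+}k(\alpha)\frac{f_{\sigma_\alpha g}-qf_{\sigma_\alpha}}{f_1}\le-d_gq+2\gamma c_1 .$$
Thus $q(1)\le c_1e^{-d_g/2}+2\gamma c_1/d_g\le(1+2\gamma)c_1/d_g$. Now use Lemma \ref{geometry} and $f_1(1)\le|W|J_k(y,\lambda)$.
\end{proof}

We now turn to the processes. Two known facts about the Dunkl transform will be used for $R$ and for $R^0$. The Bessel case follows from the Dunkl case by identifying measures and functions on $C$ with $W$-invariant ones on $\R^N$.
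\begin{enumerate}
\item[(F1)] A probability measure $\mu$ on $\X$ is determined by $\hat\mu(\xi):=\int K(y,i\xi)\mu(dy)$. If such transforms $\hat\mu_n$ converge pointwise to a function which is continuous at $0$, then the $\mu_n$ converge weakly to a probability measure with this transform \cite{RV1}.
\item[(F2)] For $\varphi\in L^1(\R^N)$, the function $f_\varphi:=\int K(\cdot,i\xi)\varphi(\xi)\,d\xi$ lies in $C_0(\X)$. The $f_\varphi$ with $\int\|\xi\|\,|\varphi(\xi)|\,d\xi<\infty$ are dense in $C_0(\X)$, by the inversion theorem for Schwartz functions \cite{dJ}.
\end{enumerate}

Let $\mu_x^W:=|W|^{-1}\sum_g\mu_{gx}$. Let $m_x$ be $\mu_x$ in the Dunkl case and $\mu_x^W$ in the Bessel case, so that $K(x,\cdot)$ is the Laplace transform of $m_x$. By the uniqueness theorem for characteristic functions, \eqref{invariance} means that
\begin{equation}\label{intertwine0}
\int m_y\,P_t(x,dy)=m_x*\nu_t.
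\end{equation}
Integrating $e^{\ip u{g\lambda}}$ and using the $W$-invariance of $\nu_t$, we obtain
\begin{equation}\label{eigen}
P_tK(\cdot,g\lambda)=M(\lambda)^tK(\cdot,g\lambda)\qquad(g\in W).
\end{equation}
In particular, the $P_t^\lambda$ are Markov kernels. In continuous time, $(P_t)$ is a Feller semigroup by (F2). The tilt is an absolutely continuous change of measure on each finite time interval, so RCLL versions exist.

We introduce
$$\Lambda(x,du):=\frac{e^{\ip u\lambda}\,m_x(du)}{K(x,\lambda)},\qquad U(x):=\frac{J_k(x,\lambda)}{K(x,\lambda)}\qquad(x\in\X).$$
Then $\Lambda$ is a Markov kernel, and \eqref{intertwine0} and \eqref{eigen} yield
\begin{equation}\label{intertwine}
\int\Lambda(y,\cdot)\,P_t^\lambda(x,dy)=\Lambda(x,\cdot)*\nu_t^\lambda,\qquad P_t^\lambda U=U.
\end{equation}
So $U(X_t)$ is a positive martingale. In the Bessel case $U=1$. In the Dunkl case $U$ is $W^0$-invariant, and Lemma \ref{orbit}(1) and \eqref{elementary} apply. In both cases we get
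\begin{equation}\label{U-bound}
U(x)\le c\,e^{2\|\lambda\|\dist(x,W^0C)}\qquad(x\in\X).
\end{equation}

\begin{lemma}\label{comparison}
For every $k$-invariant process with drift $\lambda$ and all $x\in\X$, $t\in\T$, $\xi\in\R^N$,
$$\bigl|\EE_xK^0(X_t,i\xi)-K^0(x,i\xi)\,\EE e^{i\ip{S_t}\xi}\bigr|\le c\,\|\xi\|\,U(x).$$
\end{lemma}

\begin{proof}
Let $\Phi_\xi(x):=K(x,\lambda+i\xi)/K(x,\lambda)$, the characteristic function of $\Lambda(x,\cdot)$. We claim that
\begin{equation}\label{Phi}
|\Phi_\xi(x)-K^0(x,i\xi)|\le c\,\|\xi\|\,U(x)\qquad(x\in\X).
\end{equation}
In the Dunkl case this is the term $g=1$ in Proposition \ref{kernel}. In the Bessel case put $p_g:=E_k(gx,\lambda)/(|W|J_k(x,\lambda))$. These weights add up to $1$, and $p_{hg}=p_g$ for $h\in W^0$. By the proposition, $\Phi_\xi(x)$ differs by at most $c\|\xi\|$ from
$$\sum_gp_gE^0(gx,i\xi)=\sum_gp_gJ^0(gx,i\xi).$$
By \eqref{elementary}, $|J^0(gx,i\xi)-J^0(x,i\xi)|\le\|\xi\|\dist(gx,W^0x)$, and $p_g\dist(gx,W^0x)\le c$ by Lemma \ref{orbit}(2). This proves \eqref{Phi}.

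By \eqref{intertwine} we have $\EE_x\Phi_\xi(X_t)=\Phi_\xi(x)\,\EE e^{i\ip{S_t}\xi}$ and $\EE_xU(X_t)=U(x)$. It remains to apply \eqref{Phi} on both sides of the first identity.
\end{proof}

Note that the constant in this lemma depends neither on $t$ nor on the semigroup.

\begin{proof}[Proof of Theorem \ref{transfer}]
For $a\in F$, the Dunkl operator of $R^0$ in direction $a$ is $\partial_a$. Hence $K^0(y+a,z)=e^{\ip az}K^0(y,z)$. Also $\X+F\subset\X^0$, so $Y^n$ takes its values in $\X^0$. Put
$$\psi_{n,r}(\xi):=\EE\exp\bigl(i\ip{S_r^n-rv_n}\xi/b_n\bigr).$$
Lemma \ref{comparison} with $\xi/b_n$ in place of $\xi$ shows that for all $x\in\X$, $a\in F$ and $r\in\T$,
\begin{equation}\label{scaled}
\Bigl|\EE_xK^0\Bigl(\frac{X_r^n-a-rv_n}{b_n},i\xi\Bigr)-K^0\Bigl(\frac{x-a}{b_n},i\xi\Bigr)\psi_{n,r}(\xi)\Bigr|\le\frac{c\,\|\xi\|\,U(x)}{b_n}.
\end{equation}

(1) The sequence $U(x_n)$ is bounded by \eqref{U-bound}. So \eqref{scaled} and \eqref{start} imply
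$$\EE K^0(Y_1^n,i\xi)-K^0(y_0,i\xi)\,\psi_{n,t_n}(\xi)\to0\qquad(\xi\in\R^N).$$
If the Euclidean variables converge in distribution, then so does $Y_1^n$, by (F1). Conversely, let $Y^n_1$ converge. Then $\psi_{n,t_n}$ converges to a continuous function on the set $\{\xi:K^0(y_0,i\xi)\ne0\}$. This set is a neighborhood of $0$, so the Euclidean laws are tight. It is dense by analyticity, so all their limit points have the same characteristic function.

(2) By the classical limit theory for random walks and L\'evy processes \cite[Chapters 15, 16]{Ka}, the Euclidean limit is infinitely divisible, and
\begin{equation}\label{classical}
\psi_{n,r_n}\to e^{-s\Psi}\quad\text{pointwise whenever }r_n\in\T\text{ and }r_n/t_n\to s\in[0,\infty[.
\end{equation}
We first construct $Q_s$. Let $y\in\X^0$. As $\ip\alpha\lambda>0$ for $\alpha\in R_+\setminus R^0$, we can choose $\ell_n$ so large that $z_n:=b_ny+\ell_n\lambda$ lies in $\X\cap W^0C$. Then $U(z_n)\le c$. Apply \eqref{scaled} with $x=z_n$, $a=\ell_n\lambda$ and $r=[st_n]$. By \eqref{classical} and (F1), there is a unique probability measure $Q_s(y,\cdot)$ on $\X^0$ with \eqref{limit-semigroup}. Again by (F1), it depends weakly continuously on $y$, and the $Q_s$ form a semigroup. We have $Q_sf_\varphi=f_{\varphi e^{-s\Psi}}$, with $f_\varphi$ formed for $R^0$. So this semigroup is Feller by (F2). Let $Y$ be the associated process with start in $y_0$.

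Next, for $f\in C_0(\X^0)$ and $r_n/t_n\to s$,
\begin{equation}\label{uniform}
\sup_{a\in F,\ U(x)\le\sqrt{b_n}}\Bigl|\EE_xf\Bigl(\frac{X^n_{r_n}-a-r_nv_n}{b_n}\Bigr)-Q_sf\Bigl(\frac{x-a}{b_n}\Bigr)\Bigr|\to0.
\end{equation}
By (F2) it suffices to check this for $f=f_\varphi$ with $\int\|\xi\|\,|\varphi|\,d\xi<\infty$. For such $f$, \eqref{scaled} bounds the supremum by
$$\int\Bigl(c\,\|\xi\|\,b_n^{-1/2}+|\psi_{n,r_n}(\xi)-e^{-s\Psi(\xi)}|\Bigr)|\varphi(\xi)|\,d\xi,$$
which tends to $0$. The restriction on $x$ in \eqref{uniform} is harmless, because Doob's inequality gives
\begin{equation}\label{doob}
\PP\Bigl(\sup_tU(X_t^n)>\sqrt{b_n}\Bigr)\le U(x_n)/\sqrt{b_n}\to0.
\end{equation}

Let $0=s_0<\dots<s_m$ and $f_0,\dots,f_m\in C_0(\X^0)$. By the Markov property, \eqref{uniform} and \eqref{doob}, the last factor in $\EE\prod_jf_j(Y^n_{s_j})$ may be replaced by $Q_{s_m-s_{m-1}}f_m(Y^n_{s_{m-1}})$ with an error $o(1)$. Induction on $m$ and $Y_0^n\to y_0$ show that the finite-dimensional distributions of $Y^n$ converge to those of $Y$.

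For tightness we follow the standard argument for Feller processes \cite[Chapter 19]{Ka}. Let $d$ be a metric on the one-point compactification of $\X^0$. By Aldous' criterion \cite[Theorem 16.11]{Ka}, the $Y^n$ are tight as processes in this compact space if
$$d(Y^n_{\tau_n+h_n},Y^n_{\tau_n})\to0\quad\text{in probability}$$
for all bounded sequences of stopping times $\tau_n$ of $Y^n$ and all positive $h_n\to0$. By right continuity we may assume that each $\tau_n$ has finitely many values. The increment in question corresponds to at most $h_nt_n+1=o(t_n)$ time units of $X^n$. So the Markov property, \eqref{uniform} with $s=0$, and \eqref{doob} give
$$\EE\bigl[f(Y^n_{\tau_n+h_n})\mid\mathcal F^n_{\tau_n}\bigr]-f(Y^n_{\tau_n})\to0\quad\text{in }L^1$$
for real $f\in C_0(\X^0)$, where $\mathcal F^n$ is the filtration of $Y^n$. Using this for $f$ and $f^2$, we get $f(Y^n_{\tau_n+h_n})-f(Y^n_{\tau_n})\to0$ in $L^2$. As $C_0(\X^0)$ separates the points of the compactification, the criterion is satisfied. Hence $Y^n\to Y$ in the Skorokhod space over the compactification. All $Y^n$ and $Y$ are RCLL in $\X^0$, so the convergence also holds over $\X^0$.
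\end{proof}

To deduce Theorem \ref{clt}, we compare the moments of $X_1$ and $S_1$. If $m$ is a $W$-invariant measure and the integrals exist, then symmetrization in $\sigma_\alpha$ gives
\begin{equation}\label{tanh}
\int\ip\alpha u\,e^{\ip u\lambda}m(du)=\int\ip\alpha u\tanh\Bigl(\frac{\ip\alpha u\ip\alpha\lambda}{\|\alpha\|^2}\Bigr)e^{\ip u\lambda}m(du).
\end{equation}

\begin{lemma}\label{moments}
For $p\ge2$, $\ \EE\|S_1\|^p\le\EE_0\|X_1\|^p\le(1+2\gamma)^{p/2}\,\EE\|S_1\|^p$.
\end{lemma}

\begin{proof}
In the Dunkl case, $P_1(0,\cdot)$ is $W$-invariant by \eqref{invariance} and (F1). So in both cases $\nu_1=\int\mu_y^WP_1(0,dy)$ by \eqref{intertwine0}, and
$$M(\lambda)\,\EE_0\|X_1\|^p=\int\|y\|^pJ_k(y,\lambda)\,P_1(0,dy).$$
It therefore suffices to show that the probability measure $\omega(du):=e^{\ip u\lambda}\mu_y^W(du)/J_k(y,\lambda)$ satisfies
$$\int\|u\|^p\,d\omega\le\|y\|^p\le(1+2\gamma)^{p/2}\int\|u\|^p\,d\omega .$$
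The first inequality holds because $\|u\|\le\|y\|$ on the support. For the second we may take $p=2$ by Jensen's inequality, and $\lambda$ regular by continuity. The Dunkl Laplacian acts on the $W$-invariant function $J_k(y,\cdot)$ as $\Delta+2\sum_{\alpha\in R_+}k(\alpha)\ip\alpha\cdot^{-1}\partial_\alpha$, with eigenvalue $\|y\|^2$. Evaluation at $\lambda$ gives
$$\|y\|^2=\int\|u\|^2\,d\omega+2\sum_{\alpha\in R_+}k(\alpha)\int\frac{\ip\alpha u}{\ip\alpha\lambda}\,d\omega .$$
The measure $\mu_y^W$ is $W$-invariant, since its Laplace transform is. By \eqref{tanh} and $|\tanh r|\le|r|$, each integral in the sum is at most $\int\|u\|^2d\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Assume (2). Theorem \ref{transfer}(1) with $t_n=n$, $b_n=\sqrt n$ and $v_n=a_n/n$ shows that $(S_n-a_n)/\sqrt n$ converges in distribution. By the converse of the classical CLT, $\EE\|S_1\|^2<\infty$. Lemma \ref{moments} now gives (1).

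Assume (1). Then $v$ and $\Sigma$ exist by Lemma \ref{moments}. The law of $S_1$ is $W^0$-invariant, so $v\in F$, and $\Sigma$ commutes with $W^0$. By the classical CLT, Theorem \ref{transfer}(2) applies along every sequence $t_n\to\infty$, with $b_n=\sqrt{t_n}$, $v_n=v$, $y_0=0$ and $\Psi(\xi)=\ip{\Sigma\xi}\xi/2$. The process $Y^n$ differs from the one in the theorem by $O(t_n^{-1/2})$, uniformly in $s$. It remains to identify the limit.

The matrix $H:=\Sigma^{1/2}$ commutes with $\sigma_\alpha$ for $\alpha\in R^0$. So each such $\alpha$ is an eigenvector of $H$ with a nonnegative eigenvalue, and $H\X^0\subset\X^0$. If $H$ is invertible, the Dunkl operators of $R^0$ therefore satisfy $T_\xi(f\circ H)=(T_{H\xi}f)\circ H$. This gives $K^0(Hy,z)=K^0(y,Hz)$, and the identity extends to singular $H$ by considering $H+\varepsilon I_N$. Hence
$$\EE\bigl[K^0(HZ_{s+r},i\xi)\mid Z_u,\ u\le s\bigr]=K^0(Z_s,iH\xi)\,e^{-r\|H\xi\|^2/2}=K^0(HZ_s,i\xi)\,e^{-r\Psi(\xi)}.$$
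By (F1), $HZ$ is a Markov process with the semigroup $(Q_r)$.

Finally, $Z_1$ has a density on $\X^0$ proportional to $e^{-\|y\|^2/2}\prod_{\alpha\in R^0_+}|\ip\alpha y|^{2k(\alpha)}$. An invertible $H$ maps $\X^0$ onto itself and changes the product only by a constant factor. This gives the stated density.
\end{proof}

For Theorem \ref{rates} we need that $\Lambda(y,\cdot)$ is concentrated near $y$.

\begin{lemma}\label{concentration}
If $\lambda$ is regular, then for all $y\in\X$,
$$\|y-y^+\|\le c\,U(y)\qquad\text{and}\qquad\int e^{\delta\|y^+-u\|/2}\,\Lambda(y,du)\le c\,U(y).$$
In particular, $\int\|y-u\|\,\Lambda(y,du)\le c\,U(y)$.
\end{lemma}

\begin{proof}
The first bound is trivial in the Bessel case and is Lemma \ref{orbit}(2) in the Dunkl case. By Lemma \ref{geometry}, the exponential integral is at most $e^{\ip{y^+}\lambda/2}K(y,\lambda/2)/K(y,\lambda)$. By Lemma \ref{orbit}(1),
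$$K(y,\lambda/2)\le|W|J_k(y^+,\lambda/2)\le c\,E_k(y^+,\lambda/2).$$
Equation \eqref{radial} with $x=y^+$ gives $(\log f_1)'\ge\ip{y^+}\lambda-\gamma/s$. Integration over $[1/2,1]$ yields
$$e^{\ip{y^+}\lambda/2}E_k(y^+,\lambda/2)\le2^\gamma E_k(y^+,\lambda)\le2^\gamma|W|J_k(y,\lambda),$$
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Constants may now depend on $L$. Then $U(x)\le c$ by \eqref{U-bound}.

(1) We use the coupling of intertwined chains of Diaconis and Fill \cite{DF}; see also \cite{RP}. By \eqref{intertwine} and disintegration, there is a Markov kernel $G$ from $\X\times\R^N$ to $\X$ with
$$P_1^\lambda(y,dy')\,\Lambda(y',du)=\bigl(\Lambda(y,\cdot)*\nu_1^\lambda\bigr)(du)\,G(y,u,dy').$$
Let $V_0$ have the law $\Lambda(x,\cdot)$ and be independent of $S$, and put $V_n:=V_0+S_n$. Let $X_0:=x$, and draw $X_{n+1}$ from $G(X_n,V_{n+1},\cdot)$ by independent randomization.

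Suppose that $V_n$ has the conditional law $\Lambda(X_n,\cdot)$ given $X_0,\dots,X_n$, as is true for $n=0$. The increment $S_{n+1}-S_n$ is independent of $(X_0,\dots,X_n,V_n)$. So $V_{n+1}$ has the conditional law $\Lambda(X_n,\cdot)*\nu_1^\lambda$, and $(X_{n+1},V_{n+1})$ has the conditional law $P_1^\lambda(X_n,dy')\Lambda(y',du)$. By induction, the supposition holds for all $n$, and $(X_n)$ is a Markov chain with kernel $P_1^\lambda$.

Lemma \ref{concentration} and $\EE U(X_n)=U(x)$ now give, for all $n$,
$$\EE\|X_n-V_n\|\le c,\qquad\EE e^{\delta\|X_n^+-V_n\|/2}\le c .$$
By the Borel--Cantelli lemma, $\limsup_n\|X_n^+-V_n\|/\log n\le2/\delta$ a.s. Moreover $\|X_n-X_n^+\|\le c\,U(X_n)$, and this positive martingale is a.s.\ bounded. Both claims follow from
$$X_n-x-S_n=(X_n-V_n)-(X_0-V_0).$$

(2) Constants may now also depend on the law of $S_1$. We use two classical estimates \cite[Sections 3, 17]{BR}. Uniformly in convex Borel sets $A$, $t\ge1$ and $r>0$,
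$$|\PP(S_t\in A)-N(tv,t\Sigma)(A)|\le c/\sqrt t,\qquad N(0,\Sigma)\bigl(\{u:\dist(u,\partial A)\le r\}\bigr)\le c\,r.$$
For noninteger $t$, regard $S_t$ as a sum of $\lfloor t\rfloor$ independent copies of $S_{t/\lfloor t\rfloor}$.

Fix $t$, and let $V$ have the conditional law $\Lambda(X_t,\cdot)$ given $X_t$. By \eqref{intertwine}, $V$ is distributed as $V_0+S_t$ with $V_0$ as above, and $\EE\|V_0-x\|\le c$. A shift by $h$ changes $N(tv,t\Sigma)$ by at most $c\|h\|/\sqrt t$ in total variation. Therefore, for all convex $A$,
\begin{equation}\label{BE-V}
|\PP(V\in A)-N(x+tv,t\Sigma)(A)|\le c/\sqrt t .
\end{equation}
So it suffices to bound the probability of the event $D:=\{\mathbf 1_A(X_t)\ne\mathbf 1_A(V)\}$ by $c/\sqrt t$.

Put $\varrho:=\dist(\cdot,\partial A)$. The set $\{\varrho\le r\}$ is the difference of two nested convex sets. Hence \eqref{BE-V} gives $\PP(\varrho(V)\le r)\le c(1+r)/\sqrt t$. By Lemma \ref{concentration} and \eqref{U-bound},
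\begin{equation}\label{tail}
\PP(\|X_t-V\|\ge r\mid X_t)\le c\,e^{-\delta r/2}\qquad\text{on }\{X_t\in C\}.
\end{equation}
Choose $r_0$ such that this bound is at most $1/2$ for $r=r_0$. Then
$$\PP(X_t\in C,\ \varrho(X_t)\le r)\le2\,\PP(\varrho(V)\le r+r_0)\le c(1+r)/\sqrt t.$$
On $D$ we have $\|X_t-V\|\ge\varrho(X_t)$. Using \eqref{tail} once more, we obtain
$$\PP(D\cap\{X_t\in C\})\le c\sum_{j\ge0}e^{-\delta j/2}\,\PP(X_t\in C,\ \varrho(X_t)\le j+1)\le c/\sqrt t .$$

It remains to estimate $\PP(X_t\notin C)$. As $\Sigma$ is invertible, $\nu_1$ is not concentrated on a hyperplane. So \eqref{tanh} with $m=\nu_1$ shows that $\ip\alpha v>0$ for all $\alpha\in R_+$. Hence the point $x^++tv\in C$ has distance at least $\varepsilon t$ from $\partial C$, where $\varepsilon:=\dist(v,\partial C)>0$. On the other hand, by Lemma \ref{concentration},
$$\EE\|X_t-x^+-tv\|\le\EE\|X_t-V\|+\EE\|V_0-x^+\|+\EE\|S_t-tv\|\le c\sqrt t.$$
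Markov's inequality gives $\PP(X_t\notin C)\le c/\sqrt t$.
\end{proof}

\begin{example}\label{example}
We close with isotropic random walks, which exist for all $R$ and $k\ge0$. Let $j(z):={}_0F_1(\gamma+N/2;-z^2/4)$. By R\"osler's radial product formula \cite{R2}, there are probability measures $\sigma_{x,r}$ on $\R^N$, weakly continuous in $x\in\R^N$ and $r\ge0$, with
$$\int E_k(y,i\xi)\,\sigma_{x,r}(dy)=E_k(x,i\xi)\,j(r\|\xi\|),$$
and $\sigma_{0,r}$ lives on the sphere of radius $r$. Here $j(r\|\xi\|)$ is the characteristic function of $r\Theta$, where $\Theta$ has a density proportional to $(1-\|u\|^2)^{\gamma-1}$ on the unit ball if $\gamma>0$, and is uniform on the unit sphere if $\gamma=0$.

Thus, for each probability measure $\rho$ on $[0,\infty[$, the kernel $P_1(x,\cdot):=\int\sigma_{x,r}\,\rho(dr)$ generates a $k$-invariant semigroup in the Dunkl case. Its image under $y\mapsto y^+$ does so in the Bessel case. We have $M(\lambda)=\int j(ir\|\lambda\|)\rho(dr)$. If this is finite, then under $\PP_0$ the step length $\|X_1\|$ has the law $j(ir\|\lambda\|)\rho(dr)/M(\lambda)$. Since $j(ir\|\lambda\|)\ge1$, this law can be prescribed arbitrarily. Now let $\lambda\ne0$ and $e:=\lambda/\|\lambda\|$.

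If $M(z)=\exp\ell(\|z\|)$ is finite near $\lambda$, then $v$ and $\Sigma$ are the gradient and the Hessian of $\log M$ at $\lambda$. So $v=\ell'(\|\lambda\|)e$, and $\Sigma$ has the eigenvalue $\ell''(\|\lambda\|)$ on $\R e$ and the eigenvalue $\ell'(\|\lambda\|)/\|\lambda\|$ on $e^\perp$. Unlike in the Gaussian case, the covariance in Theorem \ref{clt} thus depends on the drift in general.

If instead $\PP_0(\|X_1\|>r)=r^{-\beta}$ for $r\ge1$, with $0<\beta<1$, then the CLT fails by Theorem \ref{clt}. The law of $\Theta$, tilted by $\exp(r\ip\Theta\lambda)$, tends to the point mass at $e$ as $r\to\infty$. So $S_1$ is regularly varying with index $\beta$ and spectral measure concentrated at $e$, and $n^{-1/\beta}S_n$ converges to a one-sided stable law on $\R e\subset F$. Theorem \ref{transfer} shows that, for every fixed starting point, $(n^{-1/\beta}X_{[sn]})_{s\ge0}$ converges to $e$ times a $\beta$-stable subordinator.
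\end{example}

\end{document}
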